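# A Short Proof of Exponential Convergence for Distributed Optimization with Dynamic Event-Triggered Mechanisms

Claude

*Autonomous unpublished manuscript*

*Abstract*— **Du, Yi, George, Johansson, and Yang proved that the zero-gradient-sum algorithm with dynamic event-triggered communication converges exponentially to the global minimizer. Their theorem assumes an undirected connected graph and strongly convex local objectives with locally Lipschitz Hessians. We give a shorter, self-contained proof under the same assumptions. One polarization identity bounds the derivative of the Lyapunov function by the disagreement of the true states, so no estimate comparing broadcast and true disagreement is needed. The proof also gives a strictly larger guaranteed rate, admits the endpoint $\sigma_i=1$ of the threshold parameters, and excludes Zeno behavior.**

## I. Introduction

In distributed optimization, agents that each hold one convex function try to minimize the sum of these functions while talking only to their neighbors. The zero-gradient-sum (ZGS) algorithm of Lu and Tang [1] does so by driving the agents to agreement while keeping the sum of their gradients at zero. It requires communication at all times.

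Event-triggered schemes let an agent broadcast only when its last message has become too inaccurate. Nowzari and Cortés [2] studied such a scheme for average consensus, and Kia, Cortés, and Martínez [3] and Chen and Ren [4] studied schemes for optimization. Girard [5] introduced triggers with an internal dynamic variable, which Yi, Liu, Dimarogonas, and Johansson [6] adapted to consensus. Du, Yi, George, Johansson, and Yang [7] combined this kind of trigger with the ZGS algorithm. Their main result, [7, Theorem 1], is exponential convergence to the exact minimizer.

The proof in [7], like that of [2, Theorem 5.3], handles the sampling error twice. First, Young's inequality shows that the Lyapunov function decreases in proportion to the disagreement of the *broadcast* states. The Lyapunov function is controlled by the disagreement of the *true* states, however, so a second estimate is needed to compare the two.

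*Statement of Contributions:* We prove [7, Theorem 1], for all the objectives, graphs, and parameters allowed there, without the second estimate. The Lyapunov derivative is a Laplacian inner product of the true and broadcast states. Polarization splits it into three squares. The trigger controls two of them together, and the third is exactly the disagreement of the true states. The resulting rate bound is better than that of [7] and remains positive at $\sigma_i=1$. We also include the exclusion of Zeno behavior, which is needed to let $t\to\infty$ and whose proof is omitted in [7].

The ingredients have earlier sources. The Lyapunov function is that of [7], built from [1] and [5]. The comparison with the average state is from [1, Theorem 2], and the treatment of the internal variable and of Zeno behavior follows [5], [6]. To our recollection, polarization of the Laplacian form together with the degree bound on the error also appears in [3] and [8], for other algorithms whose triggers give convergence to a neighborhood. We claim no novelty for that identity. Our contribution is to observe that it fits the trigger of [7] with no loss in the threshold and makes the second estimate unnecessary. No result of these papers is assumed in our proof.

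Section II collects notation, and Section III states the problem. Section IV contains the theorem and its proof. Section V compares the rate bounds on an example, and Section VI concludes.

## II. Preliminaries

Let $\mathcal G$ be an undirected connected graph on $\mathcal V=\{1,\dots,N\}$, $N\ge2$, with weights $a_{ij}=a_{ji}\ge0$ and $a_{ii}=0$. Its Laplacian $L$ has entries $L_{ii}=\sum_j a_{ij}$ and $L_{ij}=-a_{ij}$ for $j\neq i$. Thus $L=L^{\top}$ and $L\mathbf 1=0$, and the second smallest eigenvalue $\lambda_2$ of $L$ is positive.

For stacked vectors $u,v\in(\mathbb R^n)^N$, write $\langle u,v\rangle_L=u^\top(L\otimes I_n)v$ and $\|u\|_L^2=\langle u,u\rangle_L$. With $\bar u=\frac1N\sum_i u_i$, we have the standard relations

$$\|u\|_L^2=\frac12\sum_{i,j}a_{ij}\|u_i-u_j\|^2, \tag{1}$$

$$\|u\|_L^2\ge\lambda_2\sum_i\|u_i-\bar u\|^2. \tag{2}$$

For a twice continuously differentiable $h:\mathbb R^n\to\mathbb R$, let
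$$D_h(z,y)=h(z)-h(y)-\nabla h(y)^\top(z-y).$$
Its gradient in $y$ is $\nabla^2h(y)(y-z)$. If $mI_n\le\nabla^2h\le\Theta I_n$ on the segment from $y$ to $z$, Taylor's formula gives

$$\frac m2\|z-y\|^2\le D_h(z,y)\le\frac\Theta2\|z-y\|^2. \tag{3}$$

## III. Problem Formulation

Agent $i$ knows a function $f_i:\mathbb R^n\to\mathbb R$, and the network seeks to solve

$$\min_{z\in\mathbb R^n}f(z),\qquad f=\sum_{i=1}^N f_i. \tag{4}$$

The assumption on the objectives is the one made in [1] and [7].

**Assumption 1.** *Each $f_i$ is twice continuously differentiable, its Hessian is locally Lipschitz, and $\nabla^2f_i\ge m_iI_n$ on $\mathbb R^n$ for some $m_i>0$.*

Put $m=\min_i m_i$. Let $x^*$ and $x_i^*$ be the unique minimizers of $f$ and $f_i$.

## IV. Convergence Under the Dynamic Event-Triggered Mechanism

We first recall the algorithm of [7]. Agent $i$ broadcasts its state at times $t^i_1=0,t^i_2,\dots$. Let $\hat x_i(t)$ be its most recent broadcast, and let $e_i=\hat x_i-x_i$. For a gain $\gamma>0$, the states obey

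$$\dot x_i=\gamma\big(\nabla^2f_i(x_i)\big)^{-1}\sum_j a_{ij}(\hat x_j-\hat x_i),\qquad x_i(0)=x_i^*. \tag{5}$$

Define

$$g_i=L_{ii}\|e_i\|^2-\frac{\sigma_i}2\hat q_i,\qquad \hat q_i=\frac12\sum_j a_{ij}\|\hat x_j-\hat x_i\|^2. \tag{6}$$

The internal variables and the triggering times are given by

$$\dot\chi_i=-\beta_i\chi_i-\delta_ig_i,\qquad\chi_i(0)>0, \tag{7}$$

$$t^i_{k+1}=\min\{t\ge t^i_k:\ \theta_ig_i(t)\ge\chi_i(t)\}. \tag{8}$$

One broadcast may trigger others at the same instant. These may be executed in any order.

**Remark 1.** *By (5), $\frac{d}{dt}\nabla f_i(x_i)=-\gamma\sum_jL_{ij}\hat x_j$. The columns of $L$ sum to zero and $\nabla f_i(x_i^*)=0$, so every solution satisfies*

$$\sum_i\nabla f_i(x_i(t))=0. \tag{9}$$

The following theorem contains [7, Theorems 1 and 2], where $\sigma_i\in(0,1)$.

**Theorem 1.** *Let Assumption 1 hold and let $\mathcal G$ be undirected and connected. For each $i$, let $\beta_i>0$, $\delta_i\in[0,1]$, $\sigma_i\in[0,1]$, and $\theta_i>(1-\delta_i)/\beta_i$. Then the solution of (5)–(8) exists for all $t\ge0$, has finitely many broadcasts in every bounded interval, and satisfies*

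$$\|x(t)-\mathbf 1\otimes x^*\|\le c\exp(-\kappa t/2),\qquad \kappa=\min\Big\{\frac{\gamma\lambda_2}{\Theta},\,k_d\Big\}>0. \tag{10}$$

*Here*
$$k_d=\min_i\Big\{\beta_i-\frac{1-\delta_i}{\theta_i}\Big\},\qquad c^2=\frac2m\sum_i\big(f_i(x^*)-f_i(x_i^*)+\gamma\chi_i(0)\big),$$
*and $\Theta$ is any constant such that $\nabla^2f_i\le\Theta I_n$, for all $i$, on a convex set containing the trajectories of all agents. The closed ball of radius $c$ about $x^*$ is such a set.*

*Proof:* **Step 1: The trigger.** Between broadcasts, $\hat x$ is constant, the right side of (5) is bounded and locally Lipschitz, and (7) is linear in $\chi_i$. So the solution continues up to the next broadcast. Until then $g_i\le\chi_i/\theta_i$ by (8). Hence $\dot\chi_i\ge-(\beta_i+\delta_i/\theta_i)\chi_i$, and

$$\chi_i(t)\ge\chi_i(0)\exp\big(-(\beta_i+\delta_i/\theta_i)t\big)>0. \tag{11}$$

An agent that has just broadcast has $g_i\le0<\chi_i$, so it broadcasts at most once per instant. By induction over the broadcast instants, the solution is defined and satisfies (11) on $[0,T)$, where either $T=\infty$ or $T$ is the first accumulation point of these instants. We work on $[0,T)$ and take derivatives between broadcasts. This suffices because $x$ and $\chi$ are continuous.

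The same inequality $g_i\le\chi_i/\theta_i$ gives

$$\dot\chi_i+g_i=-\beta_i\chi_i+(1-\delta_i)g_i\le-k_d\chi_i. \tag{12}$$

**Step 2: Polarization.** Let
$$V=\sum_iD_{f_i}(x^*,x_i),\qquad W=V+\gamma\sum_i\chi_i .$$
By (5), $L\mathbf 1=0$, and $e=\hat x-x$,

$$\dot V=\sum_i(x_i-x^*)^\top\nabla^2f_i(x_i)\dot x_i=-\gamma\langle x,\hat x\rangle_L=\frac\gamma2\big(\|e\|_L^2-\|\hat x\|_L^2-\|x\|_L^2\big).$$

By (1), we have $\|\hat x\|_L^2=\sum_i\hat q_i$ and
$$\|e\|_L^2\le\sum_{i,j}a_{ij}\big(\|e_i\|^2+\|e_j\|^2\big)=2\sum_iL_{ii}\|e_i\|^2 .$$
Since $\sigma_i\le1$, it follows that $\|e\|_L^2-\|\hat x\|_L^2\le2\sum_ig_i$. With (12), this yields

$$\dot W\le-\frac\gamma2\|x\|_L^2-\gamma k_d\sum_i\chi_i\le0. \tag{13}$$

**Step 3: The rate.** By (3), (11), and (13),

$$\frac m2\|x-\mathbf 1\otimes x^*\|^2\le V\le W\le W(0)=\frac m2c^2. \tag{14}$$

So every $x_i$ stays in the closed ball of radius $c$ about $x^*$, and a finite $\Theta$ exists. By (9), the function $z\mapsto\sum_iD_{f_i}(z,x_i)$ differs from $f$ by a constant, so it is minimized at $x^*$. Evaluating it at the average $\bar x$ and using (3) and (2), we get

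$$V\le\sum_iD_{f_i}(\bar x,x_i)\le\frac\Theta2\sum_i\|x_i-\bar x\|^2\le\frac{\Theta}{2\lambda_2}\|x\|_L^2.$$

Thus (13) gives $\dot W\le-\kappa W$. Hence $W(t)\le W(0)\exp(-\kappa t)$, and (14) gives (10) on $[0,T)$.

**Step 4: No Zeno behavior.** By (5) and (14), $\|\dot x_i\|\le M_i:=2\gamma L_{ii}c/m$. Since $\sigma_i\hat q_i\ge0$, a broadcast at $t^i_{k+1}$ requires

$$\chi_i(t^i_{k+1})\le\theta_iL_{ii}\|x_i(t^i_{k+1})-x_i(t^i_k)\|^2\le\theta_iL_{ii}M_i^2\,(t^i_{k+1}-t^i_k)^2.$$

If $T$ were finite, (11) would bound the left side away from zero on $[0,T)$. Each agent would then broadcast only finitely often before $T$, contradicting the definition of $T$. Hence $T=\infty$. ■

**Remark 2.** *The estimate of $\dot V$ in [7, (17)] is that of Step 2 without the term $-\frac\gamma2\|x\|_L^2$, which Young's inequality discards. The estimates [7, (20)–(22)] then recover a multiple of this term from the slack $1-\sigma_i$, at the price of a further constant $k_x$. Keeping the term removes those estimates and the restriction $\sigma_i<1$. Using a single curvature bound in Step 3 also removes the auxiliary matrix $P$ and the matrix inequality [7, (24), (25)].*

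**Remark 3.** *Nothing is lost in the constants. The proof in [7] gives (10) with the same $c$ and with $\kappa$ replaced by*
$$k_W=\min\Big\{\frac{(1-\sigma_{\max})\gamma\lambda_2}{2k_x\rho(P)},\ \frac{k_d}2\Big\},$$
*where $\sigma_{\max}=\max_i\sigma_i\in(0,1)$, $\rho$ is the spectral radius, and*
$$k_x=\max\Big\{2+\frac{\|L\|\sigma_{\max}}{\min_iL_{ii}},\ \frac{2(1-\sigma_{\max})\|L\|}{k_d\min_i\theta_iL_{ii}}\Big\}\ge2 .$$
*The matrix is $P=\frac12\Pi\Delta\Pi$, with $\Pi=I_N-\frac1N\mathbf 1\mathbf 1^\top$ and $\Delta=\operatorname{diag}(\Theta_i)$. Here $\Theta_i$ bounds $\nabla^2f_i$ on a convex set containing all the trajectories, so we may take $\Theta=\max_i\Theta_i$ in Theorem 1.*

*The matrix $P$ has the same eigenvalues as $\frac12\Delta^{1/2}\Pi\Delta^{1/2}$, whose largest diagonal entry is $\frac\Theta2(1-\frac1N)$. Hence $\rho(P)\ge\Theta/4$, and*
$$k_W\le\min\Big\{(1-\sigma_{\max})\frac{\gamma\lambda_2}{\Theta},\ \frac{k_d}2\Big\}<\kappa .$$

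## V. Example

Take the cycle on four agents with unit weights, so that $L_{ii}=2$, $\lambda_2=2$, and $\|L\|=4$. Let $f_i(z)=\frac12(z-y_i)^2$ for arbitrary $y_i\in\mathbb R$. Choose $\gamma=\beta_i=\delta_i=\theta_i=1$ and a common threshold $\sigma_i=\sigma$. Then $\Theta=k_d=1$, and Theorem 1 gives $\kappa=1$ for every $\sigma\in[0,1]$.

For $\frac13\le\sigma<1$, the constants in Remark 3 are $\rho(P)=\frac12$ and $k_x=2+2\sigma$, so $k_W=(1-\sigma)/(1+\sigma)$. This equals $1/3$ at $\sigma=0.5$ and $1/19$ at $\sigma=0.9$, and it tends to zero as $\sigma\to1$. These figures compare guaranteed rates, not simulated ones.

## VI. Conclusions

For undirected connected graphs and objectives satisfying Assumption 1, exponential convergence of the dynamically triggered ZGS algorithm follows from one polarization identity and the averaging argument of Lu and Tang. The proof covers the full parameter range of [7, Theorem 1], extends it to $\sigma_i\in[0,1]$, and improves the guaranteed rate. The lower bound on inter-event times in Step 4 holds on each bounded interval. We make no claim of a bound that is uniform over all time.
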